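\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EXP}{\operatorname{E}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\wmax}{w_{\max}}
\newcommand{\eps}{\varepsilon}

\title{Weight-Independent Drift Analysis for Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative drift analysis shows that the (1+1)~Evolutionary Algorithm, minimizing the sum of all path lengths, solves the single-source shortest path problem in expected time $O(n^3\log(n\wmax))$. It has been open whether the largest weight $\wmax$ really affects the runtime. We determine the worst-case runtime over all weights up to polylogarithmic factors.

On undirected graphs the weights hardly matter: the expected runtime is always $O(n^3\log^5 n)$, and a path already needs $\Omega(n^3)$. On directed graphs they do matter. We construct instances that need $\Omega(n^4/\log^3 n)$ iterations from a random start, and we prove that $O(n^4\log^3 n)$ expected iterations always suffice. In particular, on directed graphs the single-objective formulation can be slower than the multi-objective one by a factor of almost $n$.

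The upper bounds come from a drift theorem that reduces the runtime analysis to a fractional covering problem for the cuts of the graph.
\end{abstract}

\section{Introduction}

How long does a simple evolutionary algorithm need to find the shortest paths from one source? This is one of the first combinatorial problems for which such algorithms were analyzed, and for the most direct choice of the fitness function the answer is still unknown.

Scharnow, Tinnefeld, and Wegener~\cite{STW04} proved a bound of $O(n^3)$ for a (1+1)~Evolutionary Algorithm ((1+1)~EA) that treats the length of each path as a separate objective. Doerr, Happ, and Klein~\cite{DHK11} gave a tight analysis of this algorithm. Its selection rule never lets a path become longer.

If the fitness is the sum of the path lengths, this property is lost. A mutation that shortens one path may damage another and still be accepted. Baswana, Biswas, Doerr, Friedrich, Kurur, and Neumann~\cite{BBD09} showed that the expected optimization time is nevertheless $O(n^3\log(n\wmax))$, where $\wmax$ is the largest weight.

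\subsection{Drift on the Objective Value}

Doerr, Johannsen, and Winzen~\cite{DJW12} derived this bound as one of the first applications of their multiplicative drift theorem. The potential function is the difference between the current and the optimal fitness, and $\log(n\wmax)$ is essentially the logarithm of its range.

The same paper shows why such a factor should be questioned. For linear pseudo-Boolean functions, the objective value also gives a bound containing the logarithm of the weights. There it is an artifact, since the runtime is $O(n\log n)$ for all weights~\cite{DJW02,DJW12,Wit13}. Doerr and Goldberg~\cite[Section~2.4]{DG13} name the single-objective shortest path problem as one of two problems for which better potential functions might lead to similar progress.

To our knowledge, the bound has not been improved. The weight reduction approach of Reichel and Skutella~\cite{RS09} replaces the weights of a graph with $m$ arcs by equivalent ones with $O(m\log n)$ bits. This gives $O(n^3m\log n)$, which is $O(n^5\log n)$ for dense graphs. We know of no earlier lower bound beyond $\Omega(n^3)$.

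\subsection{Drift on Covers}

Our analysis starts from the observation that the damage done by accepted mutations is spread thinly. The expected loss of any one vertex is at most an $O(\log(n)/n)$ fraction of the expected gain in fitness. Adding a small multiple of the fitness to a potential function therefore pays for all such losses.

What remains is a question about graphs. For each order of magnitude of the fitness, we need a weighted family of vertex sets that covers certain cuts. The runtime is then $O(n^2\log^2 n)$ times the total weight used.

Treating different fitness ranges separately follows the piece-wise polynomial drift of~\cite{DG13}. Discarding arcs of large reduced cost is a standard idea in strongly polynomial algorithms~\cite{Tar85}.

\subsection{Our Results}

We obtain the following bounds on the worst-case expected optimization time over all graphs on $n$ vertices and all weights.

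\begin{center}
\begin{tabular}{lll}
\hline
graphs & lower bound & upper bound\\
\hline
undirected & $\Omega(n^3)$ (a path) & $O(n^3\log^5 n)$ (Theorem~\ref{thm:undirected})\\
directed acyclic & $\Omega(n^3)$ (a path) & $O(n^3\log^3 n)$ (Theorem~\ref{thm:dag})\\
directed & $\Omega(n^4/\log^3 n)$ (Theorem~\ref{thm:lower}) & $O(n^4\log^3 n)$ (Theorem~\ref{thm:directed})\\
\hline
\end{tabular}
\end{center}

The upper bounds hold for every initial search point. The lower bounds hold for the usual random initialization.

Thus undirected graphs behave much like linear functions, whereas on directed graphs large weights can cost a factor of almost $n$. The lower bound also answers, for this problem, the question raised in~\cite{STW04,BBD09} whether multi-objective fitness functions lead to faster algorithms. On directed graphs they do.

\section{Drift Analysis with Covers}

\subsection{The (1+1)~EA for Shortest Paths}

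Let $G=(V,E)$ be a directed graph on $n\ge3$ vertices, without loops or parallel arcs, with positive integer weights $w$. Let $s$ be a source from which all vertices can be reached. We regard an undirected edge as two opposite arcs of equal weight.

A search point $x$ assigns to each $v\ne s$ a pointer $x(v)\in V\setminus\{v\}$. A vertex $v$ is \emph{connected} if the pointers describe a path in $G$ from $s$ to $v$. In this case $d_x(v)$ is the weight of that path. Otherwise $d_x(v):=n\wmax$. If all vertices are connected, we call $x$ a \emph{tree}. The fitness is $f(x):=\sum_v d_x(v)$.

The \emph{move} $(u,v)$ sets $x(v):=u$. We call it a move \emph{at} $v$. There are $(n-1)^2$ moves. Algorithm~\ref{alg} is the algorithm studied in~\cite{BBD09,DJW12}. Its \emph{optimization time} is the first $t$ for which $f(x^{(t)})$ is minimal.

\begin{algorithm2e}[t]
choose all pointers of $x^{(0)}$ independently and uniformly\;
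\For{$t=0,1,2,\dots$}{
choose $K$ such that $K-1$ is Poisson distributed with mean one\;
obtain $y$ from $x^{(t)}$ by $K$ independent, uniformly chosen moves\;
set $x^{(t+1)}:=y$ if $f(y)\le f(x^{(t)})$, and $x^{(t+1)}:=x^{(t)}$ otherwise\;
}
\caption{The (1+1)~EA for single-source shortest paths.}
\label{alg}
\end{algorithm2e}

The probability that a mutation consists of one given move is
\[
p:=\frac1{\euler(n-1)^2}.
\]
Moreover, $\EXP[K(K-1)\cdots(K-r+1)]=r+1\le2^r$. Hence
\begin{equation}\label{eq:moves}
\Pr[\text{a mutation contains $r$ given distinct moves}]\le\Big(\frac{2}{(n-1)^2}\Big)^r.
\end{equation}

Let $d(v)$ be the distance from $s$ to $v$. The \emph{error} of $v$ is $r_x(v):=d_x(v)-d(v)$, and the \emph{gap} is $g(x):=\sum_v r_x(v)$. The \emph{cost} of an arc is its reduced cost
\[
c(u,v):=d(u)+w(u,v)-d(v)\ge0.
\]
In a tree, $r_x(v)$ is the sum of the costs on the path to $v$. We fix a shortest path tree $T^*$. Its arcs have cost zero. We write $x'$ for the search point one iteration after $x$, and we use two known results.

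\begin{theorem}[Multiplicative Drift~\cite{DJW12}]\label{thm:mult}
Let $X^{(0)},X^{(1)},\dots$ take values in $S\cup\{0\}$, where $S$ is a finite set of positive numbers. Suppose that $\delta>0$ and that $\EXP[X^{(t)}-X^{(t+1)}\mid X^{(t)}=a]\ge\delta a$ for all $t$ and all attainable $a\in S$. Then the expected time to reach zero is at most $(1+\ln(\max S/\min S))/\delta$.
\end{theorem}

\begin{lemma}[\cite{BBD09}]\label{lem:bbd}
One iteration decreases the gap $g$ in expectation by at least $g/(3n^3)$.
\end{lemma}

We call $x$ \emph{settled} if $g(x)<\wmax$. The gap is at most $n^2\wmax$. Applying Theorem~\ref{thm:mult} to the gap, set to zero on settled points, shows that a settled point is reached in expected time $O(n^3\log n)$. An unconnected vertex has error at least $\wmax$. So from then on, all search points are trees.

\subsection{A Single Vertex Loses Little}

Let $\lambda:=\frac{3\euler}{n-1}\sum_{q=1}^{n-1}\frac1q=\Theta(\log(n)/n)$, and write $a^+:=\max\{a,0\}$.

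\begin{lemma}\label{lem:loss}
For every settled $x$ and every vertex $u$,
\[
\EXP\big[(r_{x'}(u)-r_x(u))^+\big]\le\lambda\,\EXP[g(x)-g(x')].
\]
\end{lemma}

\begin{proof}
Suppose that the moves $m_1,\dots,m_k$ produce an accepted offspring $y$ with $\Delta:=d_y(u)-d_x(u)>0$. Let $S:=\{v:d_y(v)<d_x(v)\}$. Let $z$ arise from $x$ by applying only the moves at vertices of $S$. The function $\bar d:=\min\{d_x,d_y\}$ satisfies $\bar d(v)\ge\bar d(z(v))+w(z(v),v)$ for all $v\ne s$. Since the weights are positive, $z$ is a tree and $d_z\le\bar d$. As $y$ is accepted,
\[
g(x)-g(z)\ge\sum_v(d_x(v)-d_y(v))^+\ge\sum_v(d_y(v)-d_x(v))^+.
\]

Number the vertices on the path in $x$ from $u$ back to $s$, starting with $1$ for $u$. Let $q$ be the number of the first vertex whose pointer differs in $y$. The first $q$ vertices all lose exactly $\Delta$, so $q\Delta\le g(x)-g(z)$. Vertex number $q$ is not in $S$, so no move at this vertex is used to produce $z$.

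Let $\kappa_i:=1/q'$ if $m_i$ is a move at vertex number $q'$, and $\kappa_i:=0$ if it is not a move at a vertex of the path. For $A\subseteq\{1,\dots,k\}$, let $\Gamma_A$ be the positive part of the decrease of the gap when only the moves with index in $A$ are applied to $x$. We have shown that, for every outcome of a mutation with $k$ moves,
\[
(r_{x'}(u)-r_x(u))^+\le\sum_{i=1}^k\ \sum_{A\ne\emptyset,\ i\notin A}\kappa_i\,\Gamma_A.
\]
In each term, $\kappa_i$ and $\Gamma_A$ are independent. We have $\EXP[\kappa_i]\le\lambda/(3\euler)$, and $\gamma_\ell:=\EXP[\Gamma_A]$ depends only on $\ell=|A|$. For $\ell\ge1$,
\[
\sum_{k>\ell}\Pr[K=k]\,k\binom{k-1}{\ell}=\frac{\ell+2}{\ell!}\le3\euler\Pr[K=\ell].
\]
So the expected loss of $u$ is at most $\lambda\sum_\ell\Pr[K=\ell]\,\gamma_\ell=\lambda\EXP[g(x)-g(x')]$.
\end{proof}

\subsection{A Drift Theorem for Covers}

For all integers $j$, let $\theta_j:=(2n^2)^j$. For $j\ge0$, \emph{level} $j$ consists of the settled points with $\theta_j\le g(x)<\theta_{j+1}$. Every non-optimal settled point lies on some level.

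An arc is \emph{$j$-cheap} if its cost is at most $\theta_{j-1}$. It is \emph{$j$-admissible} if its cost is less than $\theta_{j+1}$. Trees on level $j$ use only $j$-admissible arcs, and $j$-admissible arcs are $(j+2)$-cheap.

A non-empty set $X\subseteq V\setminus\{s\}$ is a \emph{$j$-cut} if there is a tree of $j$-admissible arcs such that $X$ is closed under taking descendants and no tree arc entering $X$ is $j$-cheap. A \emph{$j$-cover} assigns weights $\alpha(B)\ge0$ to the non-empty sets $B\subseteq V$ such that every $j$-cut $X$ satisfies
\begin{equation}\label{eq:cover}
\sum_{B\subseteq X}\alpha(B)\cdot\big|\{\text{$j$-cheap arcs from $V\setminus X$ to $B$}\}\big|\ge1.
\end{equation}
Its \emph{mass} is $|\alpha|:=\sum_B\alpha(B)$.

\begin{theorem}[Drift on Covers]\label{thm:cover}
Let $\alpha_j$ be a $j$-cover for each $j\ge0$. Then, for every initial search point, the expected optimization time of the (1+1)~EA is
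\[
O\Big(n^3\log n+n^2\log^2 n\sum_{j\ge0}|\alpha_j|\Big).
\]
\end{theorem}

The number of levels does not enter this bound. A level without $j$-cuts has a cover of mass zero, and a level with many cheap arcs may have a cover of mass far below one.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix a non-empty level $j$, and let $\alpha:=\alpha_j$ and $\eta:=\theta_{j-1}$. With $r_x(B):=\min_{v\in B}r_x(v)$, we use the potential
\[
\Phi(x):=\sum_B\alpha(B)\,r_x(B)+\lambda|\alpha|\,g(x).
\]
Let $x$ be on level $j$. Lemma~\ref{lem:loss}, applied to a vertex attaining $r_x(B)$, gives
\[
\EXP[(r_{x'}(B)-r_x(B))^+]\le\lambda\EXP[g(x)-g(x')].
\]
So the last term of $\Phi$ pays for all increases of the other terms.

Let $(u,v)$ be a $j$-cheap arc with $v\in B$ and $r_x(u)+\eta<r_x(B)$. Errors do not decrease along tree paths, so $u$ is not a descendant of $v$. Hence the single move $(u,v)$ is accepted, and it lowers the error of $v$ to at most $r_x(u)+\eta$. Therefore
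\begin{equation}\label{eq:drift}
\EXP[\Phi(x)-\Phi(x')]\ge p\sum_B\alpha(B)\sum_{\substack{(u,v)\ j\text{-cheap}\\ v\in B}}\big(r_x(B)-r_x(u)-\eta\big)^+.
\end{equation}
The innermost term is the measure of the set of all $a$ with $r_x(u)\le a$ and $a+\eta<r_x(B)$.

Let $\rho\ge\theta_j/n$ be the largest error in $x$. Call $a\in[0,\rho)$ \emph{generic} if no error lies in $(a,a+\eta]$. The other values have measure at most $n\eta\le\rho/2$. For generic $a$, the set $X=\{v:r_x(v)>a\}$ is a $j$-cut, and all errors in $X$ exceed $a+\eta$. Integrating~(\ref{eq:cover}) over the generic values shows that the right-hand side of~(\ref{eq:drift}) is at least $p\rho/2$.

Since $\Phi(x)\le|\alpha|(1+\lambda n)\rho$, the drift is multiplicative with rate $p/(2|\alpha|(1+\lambda n))$. It only grows if we set the potential to zero once the level is left. On level $j$, the values of $\Phi$ differ by a factor of at most $2n^2(1+1/\lambda)=O(n^3)$. By Theorem~\ref{thm:mult}, the expected time spent on the level is $O(|\alpha|n^2\log^2 n)$.
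\end{proof}

\section{Upper Bounds for Arbitrary Weights}

\subsection{Directed Graphs}

Call a vertex \emph{$j$-active} if it has an incoming arc that is $j$-admissible but not $j$-cheap. An arc has this property for at most two values of $j$. We begin with a simple example.

\begin{theorem}\label{thm:dag}
On directed acyclic graphs, the expected optimization time of the (1+1)~EA is $O(n^3\log^3 n)$ for all weights and all initial search points.
\end{theorem}

\begin{proof}
For $v\neq s$, let $k_j(v)\ge1$ be the number of $j$-cheap arcs into $v$. Put $\alpha_j(\{v\}):=1/k_j(v)$ if $v$ is $j$-active. The topologically first vertex of a $j$-cut is $j$-active, and all its in-neighbors lie outside the cut. So $\alpha_j$ is a $j$-cover. If $v$ is $j$-active, then $k_{j+2}(v)>k_j(v)$. Hence $v$ contributes at most $2\sum_{k=1}^n1/k$ to the total mass, and Theorem~\ref{thm:cover} applies.
\end{proof}

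If there are cycles, all in-neighbors of $v$ may be descendants of $v$. We then have to look further back.

\begin{theorem}\label{thm:directed}
On directed graphs, the expected optimization time of the (1+1)~EA is $O(n^4\log^3 n)$ for all weights and all initial search points.
\end{theorem}

\begin{proof}
Let $B_j(v,q)$ be the set of vertices from which $v$ can be reached by at most $q$ arcs that are $j$-cheap. For $j$-active $v$, let $q_j(v)$ be the least $q$ such that every $j$-admissible path from $s$ to $v$ meets $B_j(v,q)\setminus\{v\}$. The arcs of $T^*$ show that $1\le q_j(v)<n$. For each $j$-active $v$ and each $0\le q<q_j(v)$, we add weight one to $B_j(v,q)$.

Let $X$ be a $j$-cut, and let $v$ be the head of a tree arc entering $X$. Then $v$ is $j$-active, and it is the only vertex of $X$ on its tree path. So $B_j(v,0)\subseteq X$ and $B_j(v,q_j(v))\not\subseteq X$. The last of these balls that is contained in $X$ is entered by a $j$-cheap arc from $V\setminus X$. Thus we have a $j$-cover.

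Suppose that $q_j(v)>q\ge1$. Then some $j$-admissible path from $s$ to $v$ avoids $B_j(v,q)\setminus\{v\}$. Its final part shows that $B_{j+2}(v,q)\setminus B_j(v,q)$ contains $s$ or at least $q$ vertices. For fixed $v$ and $q$, this happens for at most $n/q+1$ levels of each parity. As $v$ is active on at most $2n$ levels,
\[
\sum_{j:\ v\text{ is $j$-active}}q_j(v)\le2n+\sum_{q=1}^n2\Big(\frac nq+1\Big)=O(n\log n).
\]
The total mass is $O(n^2\log n)$, and Theorem~\ref{thm:cover} applies.
\end{proof}

\subsection{Undirected Graphs}

\begin{theorem}\label{thm:undirected}
On undirected graphs, the expected optimization time of the (1+1)~EA is $O(n^3\log^5 n)$ for all weights and all initial search points.
\end{theorem}

The exponent three is best possible here and in Theorem~\ref{thm:dag}. On a path of unit weights starting in $s$, the fitness is a decreasing function of the number of leading correct pointers. As for \textsc{LeadingOnes}~\cite{DJW02}, the pointers behind the first wrong one stay independent and uniform. So this number grows by $O(1/n^2)$ per iteration in expectation, and the expected optimization time is $\Omega(n^3)$.

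An undirected graph may have $\Theta(n^2)$ non-empty levels, so most covers must have very small mass. We obtain them from first-passage percolation. Give the edges of a connected graph $H$ independent exponential \emph{lengths} of mean one, unrelated to the weights. Let $\mu_H(u,v)$ be the expected distance of $u$ and $v$ under these lengths.

\begin{lemma}\label{lem:ball}
For $u\ne v$ there are weights $\beta(B)\ge0$ of total mass $2\mu_H(u,v)$ such that every vertex set $Z$ containing exactly one of $u$ and $v$ satisfies
\[
\sum_{B\subseteq Z}\beta(B)\cdot\big|\{\text{edges of $H$ between $B$ and $V\setminus Z$}\}\big|\ge1.
\]
\end{lemma}

\begin{proof}
The ball around $v$, as a function of its radius, is a continuous-time Markov chain. Each edge leaving the ball adds its outer end at rate one. Stop the chain when $u$ is added, and let $\beta_v(B)$ be the expected time spent in state $B$. These weights sum to $\mu_H(u,v)$.

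If $v\in Z$ and $u\notin Z$, the chain makes exactly one transition from a subset of $Z$ to a set not contained in $Z$. The sum in the lemma, taken for $\beta_v$, is the expected number of such transitions. Define $\beta_u$ symmetrically, and let $\beta:=\beta_u+\beta_v$.
\end{proof}

The next proof adapts the girth argument known from greedy spanners~\cite{ADD93} and online Steiner forests~\cite{AAB04}.

\begin{lemma}\label{lem:sum}
Let $T$ be a spanning tree of a simple graph on $n$ vertices. Let $e_i=\{u_i,v_i\}$, $i=1,2,\dots$, be the other edges in any order, and let $H_i:=T\cup\{e_1,\dots,e_{i-1}\}$. Then $\sum_i\mu_{H_i}(u_i,v_i)=O(n\log^2 n)$.
\end{lemma}

\begin{proof}
Draw the lengths of all edges once. Let $L$ be the length of $T$, and let $\Delta_i$ be the distance of $u_i$ and $v_i$ in $H_i$. Let $R:=2\lceil\log_2n\rceil+2$ and $\rho>0$. Call $e_i$ \emph{bad} if its length is at most $\rho$ and $\Delta_i>3R\rho$.

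Choose a maximal set of vertices with pairwise distance more than $\rho$ in $T$. Call them centers, and let $M$ be their number. Merge each vertex with a center at distance at most $\rho$ in $T$. The bad edges now form a multigraph without cycles of $R$ or fewer edges, loops included. Indeed, the edge $e_i$ of largest index on such a cycle would have $\Delta_i\le(R-1)\rho+2R\rho$.

A multigraph with $M$ vertices and at least $2M$ edges has a subgraph of minimum degree at least three, and hence a cycle of at most $R$ edges. So there are fewer than $2M$ bad edges, and none if $M=1$. If $M\ge2$, the parts of $T$ within distance $\rho/2$ of the centers are disjoint and have length at least $\rho/2$ each, so $M\le2L/\rho$. Thus the expected number of bad edges is at most $\min\{2n,4n/\rho\}$.

The length of $e_i$ is independent of $\Delta_i$. It is at most $\rho$ with probability at least $\min\{1,\rho\}/2$. Hence
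\[
\sum_i\Pr[\Delta_i>3R\rho]\le 8n/\rho.
\]
The sum $\sum_i\EXP[\Delta_i]$ is $3R$ times the integral of the left-hand side over $\rho>0$. The range $1/n\le\rho\le n$ contributes $O(n\log n)$ to this integral, and $\rho<1/n$ contributes at most $n$. The range $\rho>n$ contributes $O(1)$, because $\Delta_i\le L$ and $\Pr[L>a]\le2^n\euler^{-a/2}$.
\end{proof}

One difficulty remains. The two arcs of an edge can have very different costs, so the edge may be useful in one direction only. We overcome this by the order in which the edges are inserted.

\begin{proof}[Proof of Theorem~\ref{thm:undirected}]
Sort the vertices by increasing distance $d$. In $T^*$, parents come before their children. If $e=\{u,v\}$ and $u$ comes before $v$, we call $v$ the \emph{upper end} of $e$ and put $c(e):=c(u,v)$. Then
\begin{equation}\label{eq:reverse}
c(v,u)=c(e)+2(d(v)-d(u)).
\end{equation}
Let $\ell(e)$ be the least $j\ge0$ with $c(e)<\theta_{j+1}$.

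For each integer $j$, split the sorted list wherever two consecutive distances differ by at least $\theta_{j+1}$. The resulting intervals are the \emph{$j$-blocks}. They become coarser as $j$ grows. Since $c(v,u)\ge d(v)-d(u)$, no $j$-admissible arc leads to an earlier $j$-block.

\emph{The order of the edges.} For $e\notin T^*$, let $I(e)$ be the $\ell(e)$-block containing the upper end of $e$. Sort these edges by the last vertex of $I(e)$, and break ties by increasing $\ell(e)$. Let $H_e$ consist of $T^*$ and the edges before $e$. Let $\beta_e$ be the weights of Lemma~\ref{lem:ball} for $H_e$ and the ends of $e$. By Lemma~\ref{lem:sum}, all $\beta_e$ together have mass $O(n\log^2 n)$. The order has the following property.
\begin{itemize}
\item[(O)] Let $\ell(e)\le j$, let the upper end of $e$ lie in the $j$-block $I$, and let $e'$ come before $e$. Then the upper end of $e'$ lies before $I$, or it lies in $I$ and $\ell(e')\le j$.
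\end{itemize}
Indeed, $I(e)\subseteq I$, so $I(e')$ does not end after $I$. If the upper end of $e'$ were in $I$ and $\ell(e')>j$, then $I\subseteq I(e')$. All three blocks would end in the same vertex, and $e$ would come before $e'$.

\emph{The covers.} Fix $j\ge0$. Let $J$ be a $(j-3)$-block and $I$ the $j$-block containing it. If $|J|\le|I|/2$, we call $J$ \emph{minor} and add weight one to $\{v\}$ for every $v\in J$. Otherwise, call an edge $e\notin T^*$ with $\ell(e)\le j$ \emph{critical} for $J$ if
\begin{itemize}
\item its upper end lies in $I$ after $J$, or
\item its upper end lies in $J$ and $\ell(e)\ge j-2$.
\end{itemize}
For each critical $e$ and each set $B$ meeting $J$, we add weight $\beta_e(B)$ to $B\cap J$. Doing this for all $J$ defines $\alpha_j$.

If a vertex lies in a minor block on level $j$, the size of its block at least doubles between $j-3$ and $j$. This happens on at most $3\log_2n$ levels. In the first of the two cases above, the upper end lies in a minor block. So an edge is critical on at most $3\log_2n+3$ levels, and on each of them for one block only. Hence $\sum_j|\alpha_j|=O(n\log^3 n)$. By Theorem~\ref{thm:cover}, it suffices to verify~(\ref{eq:cover}).

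\emph{The covering condition.} Let $X$ be a $j$-cut with tree $x$. Let $v_0$ be the first vertex of $X$, and let $J\subseteq I$ be its $(j-3)$-block and its $j$-block. If $J$ is minor, the arc of $T^*$ into $v_0$ gives~(\ref{eq:cover}).

Otherwise, let $P$ be the set of vertices in or before $J$. Let $Z$ be the set of vertices whose nearest $T^*$-ancestor in $P$ (possibly the vertex itself) lies in $X$. Then $Z\cap P=X\cap P=X\cap J$. An edge \emph{crosses} if exactly one of its ends is in $Z$. Edges of $T^*$ with upper end outside $P$ do not cross. Neither do edges with upper end before $J$. Furthermore:
\begin{itemize}
\item[(C)] Let $e$ be a crossing edge with both ends in $P$ and $c(e)<\theta_{j-2}$. Directed towards $Z$, it is a $j$-cheap arc from $V\setminus X$ to $X\cap J$.
\end{itemize}
If the tail lies before $J$, the cost of this arc is $c(e)$. If both ends lie in $J$, its cost is at most $2n\theta_{j-2}\le\theta_{j-1}$ by~(\ref{eq:reverse}). This proves (C).

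We claim that some critical edge crosses. The path in $x$ from $s$ to $v_0$ never goes beyond $I$, and its edges have $\ell(e)\le j$. Let $b$ be its first vertex in $X\cap J$, and let $a$ be its last vertex in $P$ before $b$. Then $a\notin Z$ and $b\in Z$, so some edge $e$ between $a$ and $b$ crosses. If there are vertices between $a$ and $b$, the upper end of $e$ lies in $I$ after $J$. Then $e\notin T^*$, so $e$ is critical. Otherwise $(a,b)$ is a tree arc entering $X$ and is not $j$-cheap. By (C), $c(e)\ge\theta_{j-2}$, and again $e$ is critical.

Let $e$ now be the first crossing critical edge in our order, and let $e'\in H_e$ be a crossing edge. If $e'\in T^*$, both its ends lie in $P$ and (C) applies. If $e'\notin T^*$, then by (O) its upper end lies in $I$ and $\ell(e')\le j$. Since $e'$ is not critical, its upper end lies in $J$ and $\ell(e')\le j-3$. So (C) applies as well.

Thus, for $B\subseteq Z$, every edge of $H_e$ between $B$ and $V\setminus Z$ gives a $j$-cheap arc from $V\setminus X$ to $B\cap J\subseteq X$. Now~(\ref{eq:cover}) follows from Lemma~\ref{lem:ball}.
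\end{proof}

\section{Large Weights Slow Down the (1+1)~EA on Directed Graphs}

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all integers $N$ with $\ln^3n\le N\le n/\ln^3n$, there is a directed graph on $n$ vertices with $\log\wmax=O(N^2\log n)$ on which the (1+1)~EA needs $\Omega(Nn^3)$ iterations with probability $1-o(1)$.
\end{theorem}

The largest $N$ gives $\Omega(n^4/\log^3n)$. The slowdown is caused entirely by mutations with several moves. If $K$ is always one, no accepted mutation increases an error. The number of vertices of error zero then grows at rate $\Omega(1/n^2)$, and the expected time is $O(n^3)$. That harmful changes can be accepted along with a large improvement is also the cause of long runtimes on monotone functions~\cite{DJS13}.

Our graph has two parts, which we call machines. Each has about $N^2$ routes from the source to its hub. The machine whose current route is heavier builds many long paths in parallel, until one of them completes its next route. Each of its steps is a huge improvement. Additional moves in the other machine are therefore accepted, and they erase all unfinished work there. Then the roles change. Each of the $2N^2$ turns takes $\Theta(n^3/N)$ iterations.

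\subsection{The Construction}

Let $\delta:=1/100$, and let $\eps>0$ be a sufficiently small constant. Implicit constants may depend on both. Put
\[
D:=\lfloor\eps n/N\rfloor,\qquad\tau:=\lceil n\ln^2n\rceil.
\]
Then $D=\Omega(\log^3n)$ and $D\tau=o(n^2)$. A \emph{round} consists of $D/p$ iterations. We omit rounding of times and of multiples of $\delta D$.

A \emph{wire of size $q$} is a directed path with $qD$ interior vertices of its own. A \emph{machine} consists of the following parts.
\begin{itemize}
\item A \emph{hub} $h$ and $\lceil\eps n\rceil$ \emph{anchors}, with an arc from $h$ to each anchor.
\item Vertices $c_1,\dots,c_N$, and $c_0:=s$. \emph{Trunk wire} $i$ has size $5$ and leads from $c_{i-1}$ to $c_i$.
\item For $1\le i\le N$, two \emph{gates} $a_{i,0}$ and $a_{i,1}$. Each is reached from $c_i$ by a \emph{gate wire} of size $2$.
\item For $\sigma\in\{0,1\}$, a \emph{spine} with vertices $z_{\sigma,1},\dots,z_{\sigma,N}$, and $z_{\sigma,0}:=h$. Its wire $b$ leads from $z_{\sigma,b}$ to $z_{\sigma,b-1}$. It has size $2$ for odd $b$ and size $3$ for even $b$.
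\item $N$ \emph{idle wires} of size $10$, leading from $s$ to $N$ new vertices.
\item For $1\le i,b\le N$, an \emph{entry arc} with label $(i,b)$ from $a_{i,\lceil b/2\rceil\bmod2}$ to $z_{i\bmod2,\,b}$. One more entry arc, with label $(0,N)$, leads from $s$ to $h$.
\item An arc from every anchor to every \emph{ordinary} vertex. These are the vertices of the machine other than $s$, $h$, and the anchors.
\end{itemize}

The graph consists of two machines that share only $s$. Each has at most $26\eps n$ vertices. We fill up to $n$ vertices with leaves, each having a single arc from $s$. There are at most $60\eps^2n^2$ arcs.

Sort the entry arcs of each machine lexicographically by label. Number them $0,2,4,\dots$ in the first machine and $1,3,5,\dots$ in the second. The last number is $L:=2N^2+1$. Entry arc $k$ has weight $W_k:=n^{3(L+1-k)}$. All other arcs have weight one.

Every path from $s$ to a hub contains exactly one entry arc, and this arc determines the path. \emph{Route $k$} is the path through entry arc $k$. Let this arc have label $(i,b)$. The \emph{barriers} of route $k$ are trunk wire $i+1$ and wire $b+1$ of spine $i\bmod2$, as far as they exist. They do not lie on route $k$, and every later route of the same machine contains one of them.

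For $k\le L-2$, the vertices of route $k+2$ that are not on route $k$ form a subpath. Let $S_k$ be the total size of its wires.

\begin{center}
\begin{tabular}{llc}
\hline
label $(i,b)$ of arc $k$ & new wires on route $k+2$ & $S_k$\\
\hline
$b<N$ odd & spine wire $b+1$ & $3$\\
$b<N$ even & the other gate wire at $c_i$, spine wire $b+1$ & $4$\\
$b=N$ & trunk wire $i+1$, a gate wire, wire $1$ of the other spine & $9$\\
\hline
\end{tabular}
\end{center}

A \emph{user} of an arc is a connected vertex whose path contains the arc. A path contains at most two entry arcs, one before the hub and one after it. This has two consequences.
\begin{itemize}
\item[(M1)] The connected vertices contribute less than $nW_0=n\wmax$ to the fitness. So the number $U$ of unconnected vertices never increases.
\item[(M2)] Suppose a tree uses no entry arc with a number below $k$. Its fitness is $W_k$ times the number of users of arc $k$, plus a remainder of at most $n(2W_{k+1}+n)<W_k$. So the arcs below $k$ never return, and the number of users of arc $k$ never increases.
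\end{itemize}

We consider only the first $n^5$ iterations. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We take union bounds over all times, vertices, and routes without further mention.

\subsection{Wires Are Built Slowly}

A vertex is \emph{lit} if it is connected by a path containing no anchor. Otherwise it is \emph{dark}. An interior vertex of a wire is \emph{aligned} if it points to its predecessor on the wire. The move that aligns it is its \emph{push}.

The lit interior vertices of a wire form an initial segment. We call its length the \emph{front}. The wire is \emph{complete} if all its interior vertices are lit. It is \emph{$q$-clean} at time $t$ if its front is at most $q$ throughout $[t-\tau,t]$.

\begin{lemma}\label{lem:speed}
W.o.p., the following holds for all $t$, $q$, and $0\le y\le10$. Suppose that $U<\eps n/2$ at time $t-\tau$ and that a wire is $q$-clean at time $t$. Then its front is at most $q+(6y+\delta)D$ during the next $y$ rounds. If $x^{(t)}$ is a tree, the front is at most $q+(y+\delta)D$ during these rounds.
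\end{lemma}

\begin{proof}
Once $U<\eps n/2$, each machine has at least $\eps n/2$ connected anchors. Pointing a dark ordinary vertex to one of them gives it distance $d_x(h)+2$ and increases no distance. Such a single move occurs with probability $\Omega(1/n)$ and is accepted. So w.o.p., from then on no vertex is dark and aligned at $\tau$ consecutive times.

Let $v_1,v_2,\dots$ be the interior vertices behind the first $q$. Let $T_i$ be the first time after $t$ at which $v_i$ is lit. We consider only those $i$ for which this happens within $y$ rounds. The vertex $v_i$ is dark during $[t-\tau,T_i)$ and aligned at time $T_i$. So its push occurs in one of the $\tau$ iterations before $T_i$.

Call $i\ge2$ \emph{early} if $T_i=T_{i-1}$. Suppose there are $\delta D/2$ early indices. Then there are $\delta D/4$ disjoint pairs of consecutive vertices such that the two pushes of each pair occur at most $\tau$ iterations apart. By~(\ref{eq:moves}) and a union bound over the pairs and the times of the pushes, this has probability at most
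\[
2^{10D}\Big(\frac{11D}{p}\cdot(2\tau+1)\cdot\frac{4}{(n-1)^4}\Big)^{\delta D/4}=2^{10D}\,o(1)^{\delta D/4}=n^{-\omega(1)}.
\]

If $i\ge2$ is not early, then $v_i$ is not aligned at time $T_{i-1}$. So each such $i$ needs an iteration that newly aligns the first of the vertices $v_1,v_2,\dots$ that has not yet been lit. Given the past, this has probability at most $2/(n-1)^2\le6p$.

If the current point is a tree, only trees are accepted. Any further move in the mutation must then follow an arc or be overwritten by another move at the same vertex. So the probability is at most
\[
p+\sum_{k\ge2}\Pr[K=k]\,\frac{k}{(n-1)^2}\Big(\frac{|E|}{(n-1)^2}+\frac{k}{n-1}\Big)\le\Big(1+\frac{\delta}{40}\Big)p,
\]
as $\eps$ is small. By a Chernoff bound, w.o.p.\ the number of indices that are not early is at most $(6y+\delta/2)D$ in general, and at most $(y+\delta/2)D$ for trees.
\end{proof}

We say \emph{clean} for $4\delta D$-clean. For trees, Lemma~\ref{lem:speed} has the following consequence.
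\begin{itemize}
\item[(W)] A clean wire of size $q$ stays incomplete for $q-6\delta$ rounds.
\end{itemize}
Moreover, a clean wire stays clean as long as its start vertex is dark. So these delays add up along a sequence of wires.

\subsection{The Machines Take Turns}

Fix $k\le L-2$. We call the machine containing arc $k$ \emph{heavy} and the other one \emph{light}. A time is \emph{$k$-regular} if
\begin{itemize}
\item[(R1)] the search point is a tree without entry arcs below $k$, and the hubs are reached by routes $k$ and $k+1$, and
\item[(R2)] the idle wires of the heavy machine and the barriers of route $k+2$ are incomplete.
\end{itemize}
At such a time, the users of arc $k$ are the dark vertices of the heavy machine and the vertices on route $k$ behind that arc.

\begin{lemma}\label{lem:erase}
W.o.p., the following holds for every wire of the light machine that is not on route $k+1$. Every interval of $\delta$ rounds of $k$-regular times contains a time at which the wire is $\delta D$-clean.
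\end{lemma}

\begin{proof}
Consider a mutation with exactly two moves. One pushes the first dark interior vertex of an idle wire of the heavy machine. The other points one of the first $\delta D$ interior vertices $v$ of our wire to an anchor of the light machine. The result is a tree, because $v$ is not on the route to the hub. Arc $k$ loses a user, so by (M2) the mutation is accepted. At a $k$-regular time, such a mutation has probability
\[
\Omega(N\cdot\delta D\cdot\eps n/n^4)=\Omega(1/n^2).
\]
With probability $1-o(1)$, the push of $v$ does not occur in the next $\tau$ iterations. After them, the wire is $\delta D$-clean.

So, whatever the past, $2n^2$ iterations contain a non-regular or a $\delta D$-clean time with probability $\Omega(1)$. An interval of $\delta$ rounds contains $\Omega(D)$ disjoint such periods.
\end{proof}

The heavy machine must also be fast enough, since otherwise it could skip routes. Its own progress can be damaged as well, but only rarely and only slightly.

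\begin{lemma}\label{lem:progress}
W.o.p., there is no interval of $S_k+1/4$ rounds that consists of $k$-regular times.
\end{lemma}

\begin{proof}
Fix the start of the interval, and stop the process at the first time that is not $k$-regular. All vertices below belong to the heavy machine. By (M2), the number of lit vertices does not decrease.

Let $(i,b)$ and $(i',b')$ be the labels of arcs $k$ and $k+2$. Call an arc \emph{relevant} if it lies on a wire or is an entry arc whose label starts with $i$ or $i'$. There are $O(n)$ relevant arcs. At any time, only $O(N)$ of them lead from a lit to a dark vertex, since each wire has at most one such arc.

Call an ordinary vertex \emph{tied} if it points along a relevant arc. By (R1) and (R2), all lit ordinary vertices are tied. Let $A$ be the number of dark tied vertices, that is, the number of tied vertices minus the number of lit ordinary vertices.

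In one iteration, $A$ grows by at most the number $\xi$ of moves along relevant arcs, and $\EXP[2^\xi]=1+O(1/n)$. With probability at least $Ap\eps n$, the mutation is a single move that points a dark tied vertex to an anchor. Then $\xi=0$ and $A$ drops by one. Counting $2^{A'}$ as zero if the process stops, we get
\[
\EXP[2^{A'}]\le2^A\Big(1+O\Big(\frac1n\Big)-\frac{Ap\eps n}{2}\Big)\le\Big(1-\frac1n\Big)2^A+O\Big(\frac1n\Big).
\]
Hence $\EXP[2^A]=O(1)$ at all times after the first $n^2$ iterations. Let $R:=\lceil\ln^{4/3}n\rceil$. W.o.p., at all these times $A\le R$ and $K\le R$. We consider only these times.

Let $Q$ be the part of route $k+2$ outside route $k$. It has $S_kD+O(1)$ vertices. A lit vertex of $Q$ points to its predecessor on route $k+2$. This needs an argument only for the head of arc $k+2$. Its other incoming arcs come from anchors, from a barrier, or from behind a barrier, or they are entry arcs below $k$. So the lit vertices of $Q$ form an initial segment. Let $\varphi$ be its length.

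With probability $p$, the mutation consists of the move along the next arc of route $k+2$. We call this an \emph{advance}. It is accepted, since arc $k$ loses a user. It increases $\varphi$ or ends the $k$-regular times. W.o.p., an interval that is not stopped contains at least $(S_k+1/5)D$ advances after its first $n^2$ iterations.

Now suppose that $\varphi$ decreases between two $k$-regular times. Each lost vertex had its pointer changed or is now dark and tied. So at most $2R$ vertices are lost. The first of them had its pointer changed, so the mutation contains a move at one of the last $2R$ lit vertices of $Q$.

Since the number of lit vertices does not decrease, some dark vertex becomes lit in the same iteration. Consider the first previously dark vertex on its new path. Its pointer was changed. So the mutation also contains a move along a relevant arc from a lit to a dark vertex. A mutation contains both kinds of moves with probability $O((R/n)\cdot N/n^2)$.

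The interval has $O(Dn^2)$ iterations, and $ND\le n$. So w.o.p.\ it contains $O(R)$ such mutations, and the total loss is $O(R^2)=o(D)$. If the process were not stopped, $\varphi$ would exceed the number of vertices of $Q$.
\end{proof}

When a hub changes to the other spine, the old entry arc may survive for a moment.

\begin{lemma}\label{lem:remove}
W.o.p., the following holds. Suppose that $x^{(t)}$ is a tree without entry arcs below $k$ that does not contain route $k$. Then route $k$ never returns, and arc $k$ has no users at time $t+\tau$.
\end{lemma}

\begin{proof}
The hub is not a user of arc $k$. So all users lie on route $k$ between that arc and the hub. A tree containing route $k$ has more users, which (M2) excludes. As long as arc $k$ has users, its head is an ordinary vertex off the route to the hub. Pointing it to an anchor removes all users. This happens with probability $\Omega(1/n)$ per iteration.
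\end{proof}

Next we show that the random initialization starts the machines properly.

\begin{lemma}\label{lem:start}
With probability $1-o(1)$, at time $t_0:=\lceil n^2\ln^2n\rceil$ the search point is a tree and all wires are clean, and $U<\eps n/2$ holds at time $t_0-\tau$.
\end{lemma}

\begin{proof}
Let $H$ be the number of unconnected hubs, and let $Y:=U+nH/40$. Let $F$ be the number of arcs from connected to unconnected vertices. By (M1), $U$ decreases in expectation by at least $pF$. With probability at least $pH$, a single move decreases $H$.

Suppose no wire is complete. Then a connected hub points to $s$. To disconnect it, a mutation needs a move at the hub. By (M1), it also needs a move along one of the $F$ arcs. This has probability at most $3F/(n-1)^3$ for each hub. So for large $n$ the expected decrease of $Y$ is at least
\[
pF+\frac n{40}\Big(pH-\frac{6F}{(n-1)^3}\Big)\ge p\Big(\frac F2+\frac{nH}{40}\Big).
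\]
If $H=0$, then $F\ge\eps U$. Indeed, either all anchors of some machine are unconnected, or every unconnected vertex has a connected in-neighbor. Thus the expected decrease is $\Omega(Y/n^2)$ in all cases. If $\mathcal E_t$ is the event that no wire is complete up to time $t$, then
\begin{equation}\label{eq:start}
\EXP\big[U^{(t)}\mathbf 1_{\mathcal E_t}\big]\le2n\exp(-\Omega(t/n^2)).
\end{equation}

Let $t':=\lceil n^2\ln\ln\ln n\rceil$. W.o.p., at most $3t'$ moves are made up to time $t'+\tau$. Call an interior vertex \emph{untouched} if it is not aligned initially and its push is not among the first $3t'$ moves. This has probability at least $(\ln\ln n)^{-4}$. The numbers of occurrences of different moves are negatively associated~\cite{DR98}. So the probability that none of the first $\delta D$ interior vertices of a wire is untouched is at most $\exp(-\delta D(\ln\ln n)^{-4})=n^{-\omega(1)}$.

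Hence w.o.p.\ all fronts are at most $\delta D$ up to time $t'+\tau$. By~(\ref{eq:start}) and Markov's inequality, $U<\eps n/2$ at time $t'$ with probability $1-o(1)$. The time $t_0$ amounts to $o(1)$ rounds. By the first bound of Lemma~\ref{lem:speed}, all fronts then stay below $3\delta D$ up to time $t_0$. Applying~(\ref{eq:start}) again shows that $U=0$ at time $t_0$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume that the events of Lemmas~\ref{lem:speed} to~\ref{lem:start} hold. We construct times $t_0<t_1<\dots<t_{L-1}$, consecutive ones between one and ten rounds apart, with the following properties.
\begin{itemize}
\item[(a)] (R1) holds for $k$ at time $t_k$.
\item[(b)] At time $t_k$, all wires of the machine of arc $k$ that are not on route $k$ are clean.
\item[(c)] The barriers of route $k+1$ are incomplete for $1/4$ round from $t_k$ on.
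\end{itemize}
For $k=0$, this follows from Lemma~\ref{lem:start} and (W). Suppose that $t_k$ is given, where $k\le L-2$, and let $(i,b)$ be the label of arc $k$. We count rounds from $t_k$.

We first show that (R2) holds for $S_k+1-18\delta>S_k+3/4$ rounds. For the idle wires this follows from (b) and (W). For the barriers of route $k+2$ there are two cases.

Let $b<N$. Trunk wire $i+1$ has size $5\ge S_k+1$, so (W) applies. The other barrier is spine wire $b+2$, and its size is $S_k-1$. The entry arcs with labels $(i,b)$ and $(i,b+2)$ start at different gates. So the start vertex of spine wire $b+2$ can only be lit if spine wire $b+3$ or a gate wire off route $k$ is complete. It therefore stays dark for $2-6\delta$ rounds, and the barrier stays incomplete for $S_k+1-12\delta$ rounds.

Let $b=N$, so that $S_k=9$. Trunk wire $i+2$ lies behind trunk wire $i+1$ and stays incomplete for $10-12\delta$ rounds. The other barrier is wire $2$ of spine $(i+1)\bmod2$. Entry arcs below $k$ are never used again. So every path without anchors into this spine contains trunk wire $i+1$ and then a wire starting in $c_{i+1}$. The barrier stays incomplete for $5+2+3-18\delta$ rounds.

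Let $t^*$ be the first time after $t_k$ that is not $k$-regular. By Lemma~\ref{lem:progress}, it comes within $S_k+1/4$ rounds. By (b) and (W), the heavy machine keeps route $k$ for more than one round. By (c), the light machine keeps route $k+1$ for $1/4$ round. So $t^*$ comes after at least $1/4$ round.

Consider a wire of the light machine off route $k+1$ and a time $t\le t^*+\tau$ that is at least $\delta$ rounds after $t_k$. By Lemma~\ref{lem:erase}, the wire was $\delta D$-clean at some time in the $2\delta$ rounds up to $t$. By Lemma~\ref{lem:speed},
\begin{equation}\label{eq:front}
\text{its front at time $t$ is at most }4\delta D.
\end{equation}
Together with (c), this shows that the light machine keeps route $k+1$ until time $t^*+\tau$.

So regularity ends at time $t^*$ because the heavy machine leaves route $k$. In particular, $t^*$ comes after more than one round. The barriers of route $k+2$ are incomplete until time $t^*+\tau$. By Lemma~\ref{lem:remove}, the heavy machine therefore uses route $k+2$ throughout $[t^*,t^*+\tau]$, and arc $k$ has no users at time $t_{k+1}:=t^*+\tau$.

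This gives (a) for $k+1$, and~(\ref{eq:front}) gives (b). Finally, $t_{k+1}$ comes within $S_k+1/2$ rounds, while (R2) holds for $S_k+3/4$ rounds. This gives (c).

All times used are $O(N^2Dn^2)=o(n^5)$. At time $t_{L-2}$ the search point is not optimal, since route $L$ is shorter than route $L-2$. So the optimization time is at least $(L-2)D/p=\Omega(N^2Dn^2)=\Omega(Nn^3)$.
\end{proof}

\section{Discussion and Outlook}

We determined the worst-case runtime of the single-objective (1+1)~EA for shortest paths up to polylogarithmic factors. It is of order $n^3$ on undirected and on acyclic graphs, and of order $n^4$ on general directed graphs. So the dependence on the weights in the multiplicative drift bound is essentially an artifact in the first two cases. In the third case, no choice of potential function can remove it.

We did not try to optimize the logarithmic factors. For polynomially bounded weights, the bound $O(n^3\log n)$ of~\cite{BBD09} remains the better one. It is open whether $O(n^3)$ holds for all undirected graphs.

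For directed graphs with weights of intermediate size, a polynomial gap remains. In the range of Theorem~\ref{thm:lower}, the worst case lies between $\Omega(n^3\sqrt{\log\wmax/\log n})$ and $O(n^3\log\wmax)$. By Theorem~\ref{thm:cover}, a better upper bound would follow from a purely combinatorial estimate for covers on few levels.

Finally, the proof of Lemma~\ref{lem:loss} rests on the fact that the helpful part of a mutation is itself a mutation. Other problems solved by dynamic programming have a similar property, and the method may extend to them.

\end{document}
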